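# Which Optimum Does Constant-Step Load Coordination Select? Noise-Induced Polarization of Dead-Band Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose each consumer has a dead band in which demand changes cost nothing, and the disturbance is smaller than the total dead band. Optimal load coordination then has a polytope of solutions, over which the Distributed Gradient Projection algorithm with constant step size (DGP-C) moves under measurement noise. We ask where in this polytope it spends its time. We assume dead bands of comparable widths and nondegenerate martingale-difference errors of comparable variances. The step size tends to zero before the network grows. We consider homogeneous communication graphs of bounded degree, a class that includes paths, grids and vertex-transitive graphs. For these graphs, and disturbances bounded away from the total dead band, all but a vanishing fraction of the agents are driven to an edge of their dead band if and only if the mean effective resistance of the graph diverges. In that case, typical agents separated by a resistance much smaller than the mean occupy the same edge. This polarization occurs on paths and square grids, however weak the noise. It does not occur on cubic grids or expanders.

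## NOMENCLATURE

| | |
|---|---|
| DGP | Distributed Gradient Projection |
| DGP-C | DGP with constant step size |
| $a_i$ | Half-width of the dead band of agent $i$ |
| $s_i=x_i/a_i$ | Normalized demand change |
| $R_{ij}$ | Effective resistance between agents $i$ and $j$ |
| $R$ | Half the mean effective resistance |
| $h$ | Bound on the heterogeneity of the network |

## I. INTRODUCTION

Flexible loads can support the grid by estimating the demand-supply imbalance from frequency measurements and sharing the correction so that total disutility is minimized [1]–[3]. The DGP algorithm [2] was designed for disutilities that vanish on a dead band. Brooks, Trevizan, Barooah and Bretas [1] introduced its constant-step version, DGP-C, which remains responsive indefinitely. They showed that for small steps it stays near the optimal set most of the time. For quadratic disutilities they also computed its mean and covariance.

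Dead bands and a constant step together raise a question that these results leave open. Between large contingencies the optimal set has dimension $n-1$, where $n$ is the number of agents. Nothing pulls the iterates toward any particular point of it, and the noise never dies out. *Which optimal allocations does DGP-C actually use?* The answer matters to operators. An agent in the middle of its dead band has free reserve in both directions, while an agent at an edge deviates as far as it can without being compensated.

Existing analyses of constant-step stochastic approximation treat isolated minimizers [4], including flat ones [5], or smooth manifolds of minimizers [6]. Here the behavior is decided at the faces and corners of a polytope of growing dimension. For linear consensus, the noise-induced variance is governed by effective resistance and diverges in dimensions one and two [7]. That variance can be removed by reducing the step size. The effect found below persists as the step size tends to zero.

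Our main result (Theorem 2) is that on homogeneous graphs of bounded degree with large mean resistance, DGP-C *polarizes* the consumers in the small-step limit. Nearly all of them lie close to an edge of their dead band, and nearby agents lie at the same edge. This holds even with no disturbance at all. The path, which is the nominal topology in [1], is such a graph. A converse (Theorem 1) holds on every connected graph, and the two results give an exact criterion (Corollary 1).

Two areas of probability are related. First, an agent that leaves its dead band passes the excess to its neighbors, as in the divisible sandpile [8]. Work on that model concerns one threshold and a single stabilization, for example [9], [10]. Integer sandpiles with both additions and removals were simulated in [11] and analyzed in one dimension in [12]. Second, our criterion resembles the clustering dichotomy for stepping-stone diffusions [13], and our martingale across scales resembles the interaction chain of [14]. In those diffusions the drift is linear and the noise vanishes at the endpoints. Here the noise is additive, and the drift is zero inside the dead bands.

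The proof starts from a balance equation of the kind used for reflected Brownian motion [15]. Its main new ingredient is a test function defined by a smoothed obstacle problem, a tool familiar from [8], in which the obstacle adapts to the state.

Section II describes the algorithm. Section III contains the results and proofs, Section IV applies them to specific topologies, and Section V concludes.

## II. ALGORITHM DESCRIPTION

### A. Problem Formulation

Agent $i$ changes its demand by $x_i$, which lies in a compact interval $\Omega_i$, and incurs a disutility $f_i(x_i)$. Given a disturbance $g$, the problem is

$$\min_{x\in\Omega}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^Tx=g,\qquad \Omega=\prod_i\Omega_i .$$

Each $f_i$ is minimal exactly on the dead band $[-a_i,a_i]$. Put $s_i=x_i/a_i$ and $\bar s=g/\sum_i a_i$. When $|\bar s|<1$, the optimal set is

$$X^*=\{x:\ \mathbf 1^Tx=g,\ |s_i|\le1\text{ for all }i\}.$$

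We use $x$ and $s$ interchangeably as coordinates.

### B. The DGP-C Algorithm

Let $L$ be the Laplacian of the undirected communication graph $\mathcal G$, and let $u=g-\mathbf 1^Tx$. With gain $c>0$, step size $\gamma>0$ and $x[0]\in\Omega$, the update is

$$x[k+1]=P_\Omega\Big[x[k]+\gamma\big(-cL\nabla f(x[k])+u[k]\mathbf 1+\epsilon[k]\big)\Big]. \tag{1}$$

Here $P_\Omega$ is the projection onto $\Omega$, and $\epsilon_i[k]$ is agent $i$'s error in estimating $u[k]$.

### C. Resistance and Homogeneity

Give each edge of $\mathcal G$ unit resistance, let $R_{ij}$ be the effective resistance, and set

$$R=\frac1{2n^2}\sum_{i,j}R_{ij}=\frac1n\operatorname{tr}L^+ .$$

We call $\mathcal G$ *$h$-homogeneous* if its degrees are at most $h$ and, for every $m>0$, the diagonal entries of $(L+mI)^{-1}$ are within a factor $h$ of one another.

Vertex-transitive graphs of degree at most $h$ qualify. So does the $D$-dimensional grid of side $\ell$, with $h=2^D$, and in particular the path. To see this, fold the torus $\mathbb Z_{2\ell}^D$ onto the grid by coordinate reflections. A diagonal entry of the grid's resolvent is a sum of $2^D$ entries of the torus's resolvent. One of these is a diagonal entry, and the others lie between zero and that entry.

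## III. PERFORMANCE ANALYSIS OF THE DGP-C ALGORITHM

### A. Assumptions and Long-Run Laws

Fix $h\ge2$, and choose units so that $\min_i a_i=1$.

**Assumption 1.**

1. Each $f_i$ is convex with Lipschitz derivative. Its set of minimizers is $[-a_i,a_i]$, which lies in the interior of $\Omega_i$, and $a_i\le h$.
2. $|\bar s|<1$.
3. $\mathcal G$ is connected and $n\ge2$.
4. The errors $\epsilon[k]$ are martingale differences, with fourth moments bounded uniformly in $k$ and $\gamma$. For some fixed $\sigma>0$, their conditional covariances $W[k]$ satisfy
$$h^{-1}\sigma^2|v|^2\le v^TW[k]v\le\sigma^2|v|^2\quad\text{whenever }\mathbf 1^Tv=0 .$$

The covariance condition holds for independent errors of comparable variances. It also allows an additional error common to all agents.

Let $\pi_{\gamma,T}$ be the average of the laws of $x[0],\dots,x[T-1]$. A *long-run law* is a weak limit of $\pi_{\gamma,T}$ along a sequence with $\gamma\to0$ and $\gamma^2T\to\infty$, the network being fixed. Such limits exist because $\Omega$ is compact. Our results hold for all of them. Except in the proof of Lemma 1, $s$ is drawn from a long-run law $\pi$.

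Constants $C,c_0,c_1,\dots$ are positive and depend only on $h$, and $C$ may change from line to line.

We use the inner product $\langle v,w\rangle=\sum_i a_iv_iw_i$. Adjoints, operator norms, the order $\preceq$, and gradients and Hessians in $s$ all refer to it. Products, absolute values and scalar functions of vectors are taken entrywise. For any matrix $H$ we have $H_{jj}=\langle e_j,He_j\rangle/a_j$, so diagonal entries respect $\preceq$. Define

$$\mathcal L=\operatorname{diag}(a)^{-1}L,\qquad \mathcal E(v)=\langle v,\mathcal Lv\rangle=v^TLv .$$

The operator $\mathcal L$ is self-adjoint. Let $\lambda_2$ be its smallest positive eigenvalue, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The min-max principle gives $nR\le\operatorname{tr}\mathcal L^+\le hnR$.

A *smoother* is a stochastic matrix $Q$ that is a function of $\mathcal L$ and satisfies $0\preceq Q\preceq I$. Products and convex combinations of smoothers are smoothers, and

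$$I-QQ'\preceq(I-Q)+(I-Q'). \tag{2}$$

Every smoother preserves the probability vector $\mu=a/\sum_i a_i$.

### B. A Balance Equation

**Lemma 1.** *Let Assumption 1 hold. Every long-run law is supported on $X^*$. Moreover, there are finite nonnegative measures $\nu_i$ on $X^*\cap\{|s_i|=1\}$ and measurable self-adjoint matrices $\Sigma(s)$, with $h^{-2}\Pi\preceq\Sigma\preceq\Pi$, such that*

$$\sum_i\int s_i\,(\mathcal L\nabla F)_i\,d\nu_i=\mathbb E\operatorname{tr}(\Sigma\nabla^2F) \tag{3}$$

*for every $F$ that is smooth near $X^*$.*

*Proof.* Implied constants in this proof may depend on everything except $\gamma,k,T$. We use two known facts.

- Suppose the $f_i$ are convex and coercive with Lipschitz derivatives, $\Omega$ is compact, $\mathcal G$ is connected, and $X^*$ lies in the interior of $\Omega$. Then $X^*$ is globally asymptotically stable for the o.d.e. $\dot x=-cL\nabla f(x)+u\mathbf 1$ projected onto $\Omega$ [2, Lemma 2].
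- The Skorokhod map on a compact interval is Lipschitz in the supremum norm [16].

Let $U$ be a neighborhood of $X^*$. By compactness, all o.d.e. trajectories stay in a smaller neighborhood after some time $t_0$. Compare (1) with the o.d.e. over $\lceil t_0/\gamma\rceil$ steps. By the Lipschitz property and Gronwall's inequality, the difference is at most a constant times the sum of $\gamma$ and the largest partial sum of the $\gamma\epsilon[\cdot]$. By Burkholder's inequality, that maximum has fourth moment $O(\gamma^2)$. Hence

$$\mathbb P(x[k]\notin U)=O(\gamma^2)\qquad\text{for }k\ge t_0/\gamma . \tag{4}$$

In particular, $\pi$ is supported on $X^*$.

Let $p[k]$ be the displacement caused by $P_\Omega$ in (1). It vanishes unless $x[k+1]\in\partial\Omega$, and $|p[k]|\le\gamma(O(1)+|\epsilon[k]|)$. Hölder's inequality and (4) give $\mathbb E|p[k]|=O(\gamma^{5/2})$ after the first $O(1/\gamma)$ steps. Thus $(\gamma^2T)^{-1}\sum_{k<T}\mathbb E|p[k]|\to0$.

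Write $\partial$ for Euclidean derivatives in $x$, and let $\Pi_0=I-\mathbf 1\mathbf 1^T/n$. Suppose first that $F$ is invariant under translation along $\mathbf 1$ and has bounded derivatives up to order three. Expand $F(x[k+1])-F(x[k])$ to second order, take expectations, sum over $k<T$, and divide by $\gamma^2T$. The term $u\mathbf 1$ has no effect. The projection and third-order terms vanish in the limit. So does the term quadratic in $\nabla f$, since $\nabla f=0$ on $X^*$. We obtain

$$\frac1T\sum_{k<T}\mathbb E\Big[\frac{2c}{\gamma}\nabla f^TL\,\partial F-\operatorname{tr}(W[k]\,\partial^2F)\Big]\to0, \tag{5}$$

with the functions evaluated at $x[k]$.

Set $\nu_i^{\gamma,T}=2ca_i(\gamma\sigma^2)^{-1}|f_i'|\,\pi_{\gamma,T}$. This measure is carried by $\{|s_i|\ge1\}$, where $f_i'=\operatorname{sgn}(s_i)|f_i'|$. By (4), its mass outside any neighborhood of $X^*$ tends to zero.

To bound its total mass, apply (5) to $\frac12(x-\bar sa)^TL^+(x-\bar sa)$, cut off far from $\Omega$. Near $X^*$, this function satisfies $\operatorname{sgn}(s_i)(L\partial F)_i\ge(1-|\bar s|)/2$ whenever $|s_i|\ge1$. So the masses are bounded. Along a subsequence, $\nu_i^{\gamma,T}$ converges to a measure $\nu_i$ with the stated support.

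Along a further subsequence, the matrix measures $T^{-1}\sum_{k<T}\mathbb E\big[\Pi_0W[k]\Pi_0\,1\{x[k]\in\cdot\}\big]$ converge to $\overline W\pi$, where $h^{-1}\sigma^2\Pi_0\preceq\overline W\preceq\sigma^2\Pi_0$ in the Euclidean order. Put $\Sigma=\sigma^{-2}\operatorname{diag}(a)^{-1}\overline W$. Its bounds follow from $|\Pi_0v|^2\le\langle v,\Pi v\rangle\le h|\Pi_0v|^2$. Since $\nabla F=\partial F$ and $\nabla^2F=\partial^2F\operatorname{diag}(a)$, relation (5) becomes (3).

For a general $F$, use $x\mapsto F(x+u\mathbf 1/n)$ with a cutoff. On $X^*$ this replaces $\partial F$ by $\Pi_0\partial F$ and $\partial^2F$ by $\Pi_0\partial^2F\,\Pi_0$, which changes neither side of (3). ∎

For a smoother $Q$, the choice $F=\frac12\langle s,\mathcal L^+(I-Q)s\rangle$ in (3) yields

$$\sum_i\int\big(1-s_i(Qs)_i\big)\,d\nu_i\le\operatorname{tr}\big(\mathcal L^+(I-Q)\big). \tag{6}$$

The integrand measures how far the neighborhood of agent $i$ is from the edge that $i$ has reached.

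### C. Graphs of Small Resistance

**Theorem 1.** *Let Assumption 1 hold, and let $d$ be the maximum degree of $\mathcal G$. Let $J$ be a uniformly chosen agent, independent of $s$. For every long-run law and every $\delta\in(0,1]$,*

$$\mathbb P(1-|s_J|\le\delta)\le\frac{8h^4\,dR\,\delta}{1-|\bar s|}.$$

*Proof.* Taking $Q=I-\Pi$ in (6) gives $(1-|\bar s|)\sum_i\nu_i(X^*)\le hnR$.

Choose a smooth convex $\chi$ with $\chi''=1$ on $\{1-\delta\le|t|\le1\}$ and $|\chi'|\le2\delta$ on $[-1,1]$. Apply (3) to $F=\sum_i a_i\chi(s_i)$. Since $|(\mathcal L\nabla F)_i|\le4d\delta$, the left side is at most $4d\delta hnR/(1-|\bar s|)$. Since $\Sigma_{ii}\ge h^{-2}(1-\mu_i)\ge1/(2h^3)$, the right side is at least $n\,\mathbb P(1-|s_J|\le\delta)/(2h^3)$. ∎

### D. Graphs of Large Resistance

The quantity $1-s_is_j$ is small exactly when agents $i$ and $j$ are both close to the same edge of their dead bands. We now state the main result.

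**Theorem 2.** *Let Assumption 1 hold, let $\mathcal G$ be $h$-homogeneous, and let $R_0\ge1$. Let $(J,J')$ be a random pair of agents, independent of $s$, with $R_{JJ'}\le R_0$. Suppose that each of $J,J'$ takes any given value with probability at most $h/n$. Put $\beta=R/R_0$. For every long-run law and every $\alpha\in(0,1]$,*

$$\mathbb P\big(1-s_Js_{J'}\ge\beta^{-\alpha}\big)\le C\big(\sqrt\alpha+\beta^{-\alpha}\big).$$

*In particular, $\mathbb P(1-|s_J|\ge R^{-\alpha})\le C(\sqrt\alpha+R^{-\alpha})$ for uniform $J$.*

The constant does not depend on $n$, $g$, $c$, the noise level $\sigma$, or the shape of the disutilities outside the dead bands.

The proof averages $s$ over a sequence of spatial scales. We show that at every scale the averages fluctuate by an amount comparable to their distance from $\pm1$. A martingale argument then accumulates these fluctuations.

The hypotheses of Theorem 2 are in force for the rest of this section. For $m>0$ define

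$$G_m=(\mathcal L+mI)^{-1},\qquad K_m=mG_m,\qquad\tau(m)=\tfrac1n\operatorname{tr}G_m .$$

The matrix $K_m$ is a smoother with strictly positive entries. Also $I-K_m=\mathcal LG_m$, so $\mathcal L^+(I-K_m)\preceq G_m$. The function $\tau$ decreases continuously from $\infty$ to $0$. Homogeneity and $1\le a_i\le h$ give the first of the following bounds, and the spectral formula for $\tau$ gives the other two:

$$h^{-3}\tau(m)\le(G_m)_{jj}\le h^3\tau(m),\qquad\tau(1)\le1,\qquad\tau(\lambda_2)\ge R/2 . \tag{7}$$

**Lemma 2.** *If $\lambda_2\le m\le1$, then $(G_m\mathcal LG_m)_{jj}\ge c_0\tau(m)$ for every $j$.*

*Proof.* Write $G=G_m$ and $\phi=Ge_j/G_{jj}$. Then $\phi_j=1$ and $(\mathcal L+m)\phi=0$ off $j$. The maximum principle gives $0\le\phi\le1$. Since $\mathcal E(\phi)=a_j(G\mathcal LG)_{jj}/G_{jj}^2$, it suffices by (7) to show that $\mathcal E(\phi)\ge c_1/\tau(m)$.

Take a $\lambda_2$-eigenvector whose $j$th entry is nonpositive, and let $\zeta\ne0$ be its positive part. Then $\zeta_j=0$ and $\mathcal L\zeta\le\lambda_2\zeta$, so

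$$m\langle\zeta,\phi\rangle=\langle\zeta,\mathcal L(\mathbf 1-\phi)\rangle\le\lambda_2\langle\zeta,\mathbf 1-\phi\rangle .$$

As $m\ge\lambda_2$, we have $\phi\le1/2$ somewhere. By connectivity, some vertex $k$ with $\phi_k\le1/2$ has a neighbor at which $\phi>1/2$. The equation for $\phi$ at $k$ then gives $\phi_k\ge1/(4h)$. Hence $\chi=\phi(\mathbf 1-\phi)$ satisfies $\chi_k\ge1/(8h)$.

Pairing $(\mathcal L+m)\phi$ with $\mathbf 1-\phi$ gives $m\langle\phi,\mathbf 1-\phi\rangle=\mathcal E(\phi)$. Thus $m\langle\chi,\chi\rangle\le\mathcal E(\phi)$. Also $\mathcal E(\chi)\le\mathcal E(\phi)$, because $t(1-t)$ is 1-Lipschitz on $[0,1]$. By Cauchy–Schwarz,

$$a_k\chi_k^2\le G_{kk}\langle\chi,(\mathcal L+m)\chi\rangle\le2G_{kk}\,\mathcal E(\phi).$$

The claim follows from (7). ∎

The next lemma is the central estimate. Put $\bar K_m=(K_m+K_m^2)/2$.

**Lemma 3.** *Let $\lambda_2\le m\le1$, and let $P$ be a smoother with*

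$$\big(\mathcal L^+(I-P)\big)_{jj}\le c_0\tau(m)/2\quad\text{for all }j. \tag{8}$$

*Define $y=Ps$, $\bar y=\bar K_my$, and the relative oscillation*

$$r_j=\frac{\sum_l(\bar K_m)_{jl}\,|y_l-\bar y_j|}{1-\bar y_j^2}.$$

*If $J_*$ has law $\mu$ and is independent of $s$, then $\mathbb P(r_{J_*}\le t)\le Ct$ for all $t>0$.*

*Proof.* Drop the subscript $m$, write $\tau=\tau(m)$, and let $A=\mathcal L+mI$. We may assume that $\theta:=16t\le1$. Define

$$D=KP,\quad B=(I-K)P,\quad\rho=Ds,\quad\xi=Bs=y-\rho,\quad b=\theta(\mathbf 1-\rho^2).$$

The entries of $K$ are positive and $|\bar s|<1$, so $|\rho_j|<1$ and $|\bar y_j|<1$ on $X^*$. By compactness, $b\ge b_*\mathbf 1$ on $X^*$ for some $b_*>0$.

*Step 1: The test function.* Let $\psi(q)=\eta\log\cosh(q/\eta)$, where $\eta>0$ is chosen in Step 3. Then $0\le\psi(q)\le|q|$, $|\psi'|<1$ and $\psi''=(1-\psi'^2)/\eta$. Set

$$F(s)=\min_{v\in\mathbb R^n}\Big\{\tfrac12\big\langle\xi-Av,\,G(\xi-Av)\big\rangle+\big\langle b,\psi(v)\big\rangle\Big\}.$$

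Near $X^*$ the objective is strongly convex in $v$. The minimizer $v$, and hence $F$, is smooth in $s$ by the implicit function theorem. The minimizer satisfies

$$\xi-Av=z,\qquad z:=b\,\psi'(v).$$

Each $z_j$ has the sign of $v_j$, so $A|v|\le\operatorname{sgn}(v)\,Av\le|\xi|-|z|$. Applying $K$ gives

$$m|v|+K|z|\le K|\xi|\le2\cdot\mathbf 1 . \tag{9}$$

Define

$$N=\big(A+\operatorname{diag}(b\,\psi''(v))\big)^{-1},\qquad Y=2\theta\operatorname{diag}(\rho\,\psi'(v))\,D .$$

Then $0\preceq N\preceq G$ and $\|Y\|\le2\theta$. Differentiating the equation for $v$ shows that its Jacobian is $N(B+Y)$. Therefore

$$\nabla F=BGz-2\theta D\big[\rho\,\psi(v)\big], \tag{10}$$

$$\nabla^2F=BGB-2\theta D\operatorname{diag}(\psi(v))D-(B+Y)^*N(B+Y). \tag{11}$$

*Step 2: The left side of (3).* Suppose $s_i=\kappa\in\{-1,1\}$, and put $w=\mathbf 1-\kappa s\ge0$. Then

$$|z|\le b\le2\theta KPw,\qquad|\xi|\le(I+K)Pw .$$

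Since $\mathcal LG=I-K$ and $\mathcal LK=m(I-K)$, relations (9) and (10) give

$$|\mathcal L\nabla F|\le(I+K)^2P|z|+2\theta(I+K)P\big[m|v|\big]\le16\theta\,Qw,$$

where $Q=\frac14(I+K)^2KP^2$ is a smoother.

Now $(Qw)_i=1-s_i(Qs)_i$, and (2) gives $I-Q\preceq2(I-K)+2(I-P)$. By (6) and (8),

$$\sum_i\int s_i(\mathcal L\nabla F)_i\,d\nu_i\le16\theta\operatorname{tr}\big(\mathcal L^+(I-Q)\big)\le C\theta n\tau . \tag{12}$$

*Step 3: The right side of (3).* Put $H=G-N\succeq0$. We have $\psi(v)\le2/m$ by (9), and $\operatorname{tr}D^2\le\operatorname{tr}K=mn\tau$. So the middle term of (11) contributes at least $-4\theta n\tau$ to $\operatorname{tr}(\Sigma\nabla^2F)$. The terms containing $Y$ contribute at least $-(4\theta+4\theta^2)\operatorname{tr}N\ge-8\theta n\tau$. Finally, $B\Pi=B$ implies $B\Sigma B\succeq h^{-2}B^2$. Hence

$$\operatorname{tr}(\Sigma\nabla^2F)\ge h^{-2}\operatorname{tr}(BHB)-12\theta n\tau .$$

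We have $BG=G\mathcal LG-G\mathcal LG(I-P)$ and $G\mathcal LG\preceq\mathcal L^+$, and all these matrices commute. Lemma 2 and (8) therefore give $(BG)_{jj}\ge c_0\tau/2$.

Let $S=\{j:|\psi'(v_j)|\le1/2\}$. For $j\in S$,

$$N_{jj}\le\frac1{b_j\psi''(v_j)}\le\frac{4\eta}{3b_*},\qquad|(BN)_{jj}|\le\big((BNB)_{jj}N_{jj}\big)^{1/2}\le(N_{jj}/m)^{1/2}.$$

Fix $\eta$ so small that the last bound is at most $c_0\tau/4$ throughout $X^*$. Then $(BH)_{jj}\ge c_0\tau/4$ for $j\in S$. By Cauchy–Schwarz and (7),

$$(BHB)_{jj}\ge(BH)_{jj}^2/H_{jj}\ge c_0^2\tau/(16h^3)\qquad(j\in S).$$

The other diagonal entries of $BHB$ are nonnegative. Thus $\operatorname{tr}(\Sigma\nabla^2F)\ge c_2\tau|S|-12\theta n\tau$. Combining this with (3) and (12),

$$\mathbb E|S|\le C\theta n . \tag{13}$$

*Step 4: Small oscillation forces $S$ to be large.* Let $o_j=(1-\bar y_j^2)r_j$. Since $\rho=Ky$,

$$\sum_lK_{jl}|y_l-\bar y_j|+\sum_lK_{jl}|\rho_l-\bar y_j|\le2o_j .$$

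In particular, $(K|\xi|)_j\le2o_j$. For $l\notin S$ we have

$$|z_l|\ge\tfrac\theta2(1-\rho_l^2)\ge\tfrac\theta2\big(1-\bar y_j^2-2|\rho_l-\bar y_j|\big).$$

Substituting into (9) gives

$$\tfrac\theta2\big[(1-\bar y_j^2)(K1_{S^c})_j-4o_j\big]\le2o_j ,$$

and so $(K1_{S^c})_j\le8r_j/\theta$. If $r_j\le t$, it follows that $(K1_S)_j\ge1/2$. Since $K$ preserves $\mu$, (13) yields

$$\mathbb P(r_{J_*}\le t)\le2\,\mathbb E\,\mu(S)\le2h\,\mathbb E|S|/n\le Ct .\qquad∎$$

*Proof of Theorem 2.* By enlarging $C$, we may assume that $\beta$ exceeds a large constant depending on $h$.

*Step 1: Scales.* Fix $\Lambda\ge4h^4$ with $2h^3/(\Lambda-1)\le c_0/2$. Let $M$ be the largest integer with $\Lambda^{M+1}\le\beta/2$, so that $M\ge c_3\log\beta$. Define $m_0,\dots,m_M$ by

$$\tau(m_k)=\Lambda^{k+1}R_0 .$$

By (7), all of them lie in $[\lambda_2,1]$. Put $P_0=K_{m_0}$ and $P_k=\bar K_{m_k}P_{k-1}$. From (2) and $I-\bar K_m\preceq2(I-K_m)$ we get

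$$\mathcal L^+(I-P_{k-1})\preceq2\sum_{l<k}G_{m_l}.$$

The diagonal entries on the right are at most $2h^3\tau(m_k)/(\Lambda-1)$. Thus Lemma 3 applies with $(m,P)=(m_k,P_{k-1})$ for $1\le k\le M$.

*Step 2: A martingale across scales.* Independently of $s$, draw $J_M$ from $\mu$. Then successively draw $J_{k-1}$ from row $J_k$ of $\bar K_{m_k}$. Every $J_k$ has law $\mu$. Let $Z_k=(P_ks)_{J_k}$, and let $r^{(k)}$ be the relative oscillation at $J_k$ for the pair $(m_k,P_{k-1})$.

Write $\mathbb E_k$ for expectation given $s,J_M,\dots,J_k$, and put

$$V_\pm=\frac{1\pm Z_{k-1}}{1\pm Z_k}.$$

Then $\mathbb E_kV_\pm=1$ and $\mathbb E_k|V_+-V_-|=2r^{(k)}$. Cauchy–Schwarz gives the standard Hellinger bound

$$4(r^{(k)})^2\le\mathbb E_k\big(\sqrt{V_+}-\sqrt{V_-}\big)^2\;\mathbb E_k\big(\sqrt{V_+}+\sqrt{V_-}\big)^2=4-4\big(\mathbb E_k\sqrt{V_+V_-}\big)^2 .$$

Hence $\mathbb E_k\sqrt{1-Z_{k-1}^2}\le e^{-(r^{(k)})^2/2}\sqrt{1-Z_k^2}$. Iterating,

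$$\mathbb E\Big[\sqrt{1-Z_0^2}\;\exp\Big(\tfrac12\sum_{k=1}^M(r^{(k)})^2\Big)\Big]\le1 . \tag{14}$$

Choose $t>0$ with $t^2M=8\alpha\log\beta$, so that $t\le C\sqrt\alpha$. By Lemma 3 and Markov's inequality, the probability that at least half of the $r^{(k)}$ are at most $t$ is at most $Ct$. Off that event, the exponential in (14) is at least $\beta^{2\alpha}$. Applying Markov's inequality to (14) gives

$$\mathbb P(1-Z_0^2\ge\beta^{-2\alpha})\le C\sqrt\alpha+\beta^{-\alpha}.$$

The law of $J$ is at most $h^2\mu$. With $\rho=K_{m_0}s$, we conclude that

$$\mathbb P(1-\rho_J^2\ge\beta^{-2\alpha})\le C(\sqrt\alpha+\beta^{-\alpha}). \tag{15}$$

*Step 3: From averages to agents.* Fix $s$ and a sign $\kappa$. Put $w=\mathbf 1-\kappa s$ and $q=K_{m_0}w=\mathbf 1-\kappa\rho$, so that $(\mathcal L+m_0)q=m_0w\ge0$.

For an agent $l$, let $\phi=G_{m_0}e_l/(G_{m_0})_{ll}$. The maximum principle gives $q\ge q_l\phi$. If $R_{jl}\le R_0$, then

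$$(1-\phi_j)^2\le R_{jl}\,\mathcal E(\phi)\le R_0a_l/(G_{m_0})_{ll}\le h^4/\Lambda\le1/4 .$$

Therefore $q_l\le2q_j$.

Let $U_\kappa=\{j:q_j\le2\beta^{-2\alpha}\}$. Outside the event in (15), take $\kappa=\operatorname{sgn}\rho_J$. Then $q_J<\beta^{-2\alpha}$, so both $J$ and $J'$ belong to $U_\kappa$.

Because $U_\kappa$ is a sublevel set of $q$, we have $\sum_{j\in U_\kappa}a_j(\mathcal Lq)_j\le0$. Since $w=q+\mathcal Lq/m_0$,

$$\sum_{j\in U_\kappa}a_jw_j\le\sum_{j\in U_\kappa}a_jq_j\le2hn\beta^{-2\alpha}.$$

So for each sign, at most $4hn\beta^{-\alpha}$ members of $U_\kappa$ have $w_j\ge\beta^{-\alpha}/2$. The probability that $J$ or $J'$ is such a member, for either sign, is at most $16h^2\beta^{-\alpha}$. In all remaining cases,

$$1-s_Js_{J'}\le w_J+w_{J'}<\beta^{-\alpha}.$$

This proves the first assertion. The second is the case $J'=J$, $R_0=1$. ∎

## IV. EFFECT OF GRAPH TOPOLOGY

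### A. The Polarization Criterion

**Corollary 1.** *Consider a sequence of $h$-homogeneous networks satisfying Assumption 1, with a common $h$ and with $|\bar s|$ bounded away from 1. For any choice of long-run laws,*

$$\frac{\sum_i\mathbb E|x_i|}{\sum_ia_i}\to1\qquad\text{if and only if}\qquad R\to\infty .$$

*Proof.* One minus the ratio is within a factor $h$ of $\mathbb E(1-|s_J|)$, where $J$ is uniform. If $R\to\infty$, apply Theorem 2 and then let $\alpha\to0$. If $R$ is bounded along a subsequence, Theorem 1 gives a fixed $\delta>0$ with $\mathbb P(1-|s_J|>\delta)\ge1/2$ along it. ∎

The allocation $x=\bar sa$ is optimal and has total deviation $\sum_i|x_i|=|g|$. When $R\to\infty$, DGP-C instead selects allocations whose total deviation is asymptotically the largest that the dead bands permit. If $g=0$ and the widths are equal, about half of the agents sit at the upper edge and half at the lower edge.

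The two theorems also determine the size of the remaining margin, up to its exponent. In the setting of Corollary 1, for every $p>0$ there is $\alpha>0$ such that, for all large $R$,

$$\mathbb P\big(R^{-2}\le1-|s_J|\le R^{-\alpha}\big)\ge1-p .$$

### B. Paths and Square Grids

On the path, $R_{ij}=|i-j|$ and $R=(n^2-1)/(6n)$. Apply Theorem 2 with $J$ uniform on $\{1,\dots,n-\ell\}$ and $J'=J+\ell$. For any $\ell=o(n)$, typical agents at distance $\ell$ are close to the same edge with probability tending to one.

On the square grid, the standard estimates are $R\asymp\log n$ and $R_{ij}=O(\log(2+\operatorname{dist}(i,j)))$. The same conclusion therefore holds at distances $n^{o(1)}$.

Agreement cannot extend to all resistances of order $R$. With equal widths and independent uniform $J,J'$, we have $\mathbb E R_{JJ'}=2R$, while $\mathbb E[s_Js_{J'}]=\bar s^2$.

### C. Cubic Grids, Expanders and Complete Graphs

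The product $dR$ is bounded on cubic grids and on bounded-degree expanders, and it is less than one on the complete graph. For these graphs, with $|\bar s|$ bounded away from 1, Theorem 1 shows that the expected fraction of agents within $\delta$ of an edge is $O(\delta)$, uniformly in $n$. Three well-chosen links per agent are thus enough to prevent polarization.

The simulations in [1] found little dependence on topology. They concern 19 agents in the seconds around a large contingency, so they do not conflict with these results.

## V. CONCLUSION

With dead-band disutilities and nondegenerate estimation errors, the communication graph strongly influences which optimal allocations DGP-C uses. For homogeneous networks of bounded degree, in the small-step limit, diverging mean resistance is necessary and sufficient for nearly all consumers to be driven to the edges of their dead bands. Reducing the noise level does not change this conclusion, but reducing the resistance does.

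The results are asymptotic. We let $\gamma\to0$ and $\gamma^2T\to\infty$ for each fixed network, and we do not estimate how small $\gamma$ must be as a function of $n$. The constants are not optimized, and no simulations are reported. The grid dynamics enter only through the martingale-difference model of the errors. The exact exponent of the margin, and a criterion for inhomogeneous graphs, remain open.
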